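# Rate-optimal designs for the conditional tail index and extreme quantiles under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter chooses a covariate value for each of $n$ units and observes heavy-tailed lifetimes under independent right censoring. We determine, up to constant factors, the smallest error with which any sequential design and any estimator can recover the conditional tail index and extreme quantiles. The log-lifetime is assumed to have a hazard that is bounded above and below and obeys a known second-order bound. The Pareto exponent and log-scale curves may range over any closed convex class, with no condition on its dimension or entropy. At interior points of the model, the optimal error is the value of a deterministic recovery problem. It is attained by a design based on uncensored records, which needs the probability of remaining at risk only up to a constant factor. A pilot sample supplies this when that probability is comparable to a power with Hölder exponent. For general convex classes of bounded hazards, our bounds agree within a factor $\sqrt{\log n}$. The optimal rate can beat every shrinking-window estimator by a power of $n$. For analytic curves, its exponent solves an obstacle problem.

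*Keywords:* Random censoring, conditional extremes, optimal design, minimax rate, records, obstacle problem.

## 1. Introduction

Let $Y$ be a lifetime whose distribution $F(\cdot|x)$ depends on a covariate $x$, and let $q(p,x)$ be the level that it exceeds with probability $p$. When $p$ is smaller than $1/n$, a sample of size $n$ reaches this level only by extrapolation, which is governed by the conditional tail index $\gamma_1(x)$. In life testing the data are usually censored, and the covariate (a stress, a dose) is set by the experimenter. Ndao, Diop and Dupuy [20] studied this situation. They applied the censoring correction of [10] inside a moving window and gave asymptotic normality results for the resulting estimators. Later work treats random covariates, other domains of attraction, bias reduction and heterogeneous samples [21, 26, 12, 4, 3].

Although the covariate in [20] is controlled, that paper takes its values as given. We ask where the $n$ units should be placed, and what accuracy is then possible. The question matters more for extremes than for means. The best rate in a single population is a power of $n$ that depends on the tail [14]. With covariates and censoring, this power changes from site to site, and it vanishes where follow-up is bounded. The effect of light tails on the information in tail index regression [28] is discussed in [31].

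Our answer is as follows. Let $\varepsilon_n(x)$ be the accuracy obtained for $\alpha(x)=1/\gamma_1(x)$ by spending all $n$ units at $x$. Suppose that the curve $\alpha$ lies in a convex class $\mathcal F$. In the Pareto-type model of Section 2, and under the conditions of Section 4, the best error at $x_0$ over all sequential designs and all estimators has the exact order
$$
e_n(x_0)=\sup\{f(x_0):\ f\in\mathcal F-\mathcal F,\ |f(x)|\le\varepsilon_n(x)\text{ for every }x\}. \tag{1.1}
$$
Thus $n$ well-placed units are worth as much as knowing $\alpha$ to within $\varepsilon_n(x)$ at every site at once. The constants do not depend on $\mathcal F$ or on the number of covariates. We obtain a similar formula for extreme quantiles. Both come from a theorem on convex classes of hazards, and we evaluate (1.1) for polynomial, additive and analytic curves.

The closest earlier results belong to optimal design. Formula (1.1) is an analogue of Elfving's theorem for linear regression [11], which Chernoff [6] applied to exponential life tests. Infinite-dimensional versions for ordinary regression are given in [25, 19], and [29] studies adaptive treatment allocation with censored outcomes. For a given experiment, the link between minimax error and optimal recovery is classical [9, 15]. These results do not cover our problem, since a convex set of hazards does not yield a convex set of laws for the observations. Pooling different sites distorts the hazard, and Theorem 4.4 shows that this can rule out uniformly consistent quantile estimation. We know of no earlier design theory for semiparametric tail models, with or without censoring.

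Section 2 describes the model, and Section 3 the design and the estimators. The main results are in Section 4, and three classes of curves are worked out in Section 5. Section 6 discusses limitations. Proofs are collected in the appendix.

## 2. Model and notations

Let $\mathcal X\subset\mathbb R^d$ be the set of covariate values, called *sites*. A unit placed at $x$ has a lifetime $Y\ge1$ and an independent censoring time $C\in[1,\infty]$. We observe $T=\log\min(Y,C)$ and $\delta=1_{\{Y\le C\}}$. The law of $C$ is arbitrary and may depend on $x$. Write $\lambda(t|x)$ and $\Lambda(t|x)$ for the hazard and the cumulative hazard of $\log Y$, and put
$$S(t|x)=\mathbb P(T\ge t\,|\,x).$$
This function is left-continuous in $t$. We assume throughout that $1/A\le\lambda\le A$ for a known $A\geq1$. Hence, for $u\le t$,
$$
S(t|x)\le S(u|x)\,e^{-\{\Lambda(t|x)-\Lambda(u|x)\}}\le S(u|x)\,e^{-(t-u)/A}. \tag{2.1}
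$$

A *design* uses at most $n$ units. It chooses each site from the earlier observations and auxiliary randomization. The designs of Section 3 involve only finitely many possible sites. Statements about other designs refer to laws that are measurable enough in $x$ for the experiment to be defined.

A *convex model* is a convex set $\mathcal M$ of such hazards that is closed for the topology of pointwise convergence of $\Lambda$. It is compact by Tychonoff's theorem. We put $\mathcal K=\mathcal M-\mathcal M$. A *target* is a linear functional $L$ that is continuous on $\mathcal M$. For $h\in\mathcal K$, let
$$
\|h\|^2=\sup_x\ n\int_0^\infty h^2(t|x)S(t|x)\,dt,\qquad
\|h\|_*^2=\sup_{x,t}\ nS(t|x)\int_0^t h^2(u|x)\,du,
$$
and define
$$
\underline\omega_n=\sup\{Lh:h\in\mathcal K,\ \|h\|\le1\},\qquad
\overline\omega_n=\sup\{Lh:h\in\mathcal K,\ \|h\|_*\le1\}.
$$

Our main case is the *Pareto-type model*. Fix $B>0$, a function $\beta:\mathcal X\to[1/A,A]$, and a convex set $\Theta$ of pairs of functions on $\mathcal X$, closed under pointwise convergence. The model consists of the hazards such that, for some $(\alpha,a)\in\Theta$,
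$$
|\lambda(t|x)-\alpha(x)|\le Be^{-\beta(x)t},\qquad \int_0^\infty\{\alpha(x)-\lambda(t|x)\}\,dt=a(x). \tag{2.2}
$$
The first requirement is a quantitative form of the von Mises condition C6 of [20]. It follows that
$$
|\Lambda(t|x)-\alpha(x)t+a(x)|\le ABe^{-\beta(x)t}. \tag{2.3}
$$
In other words, $1-F(y|x)=e^{a(x)}y^{-\alpha(x)}\{1+O(y^{-\beta(x)})\}$ and $\gamma_1=1/\alpha$. The remainder need not be continuous in $x$. By (2.3), $\alpha(x)$ and $a(x)$ are uniform limits of continuous functionals of $\Lambda$. The constraints pass to limits, so this is a convex model. Its targets will be continuous linear functionals of $(\alpha,a)$.

The local threshold and the local accuracy are
$$
t_n(x)=\sup\{t\ge0:\ nS(t|x)\ge e^{2\beta(x)t}\},\qquad \varepsilon_n(x)=e^{-\beta(x)t_n(x)}.
$$
They satisfy $t_n\le\frac A2\log n$ and
$$
nS(t_n+)\le\varepsilon_n^{-2}\le nS(t_n). \tag{2.4}
$$
The quantity that governs the problem is
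$$
\Omega_n(L)=\sup\big\{L(f,g):\ (f,g)\in\Theta-\Theta,\ \ |f|\le\varepsilon_n\text{ and }|t_nf-g|\le\varepsilon_n\text{ on }\mathcal X\big\}. \tag{2.5}
$$
For a site of interest $x_0$, we write $L_\infty(f,g)=f(x_0)$ and $L_t(f,g)=tf(x_0)-g(x_0)$. The symbols $\lesssim$ and $\asymp$ denote inequalities up to constant factors.

## 3. The proposed design and estimators

The construction takes as inputs a constant $K\ge1$, an integer $1\le\nu\le n/4$, and a rough guess $s$ of $S$. A guess is any function $s(t|x)\in[0,1]$ that decreases to $0$ in $t$. Theorem 4.3 shows how to obtain one from the data.

### 3.1. Estimation of a linear target

For $1\le j\le J=\lfloor\log_2n\rfloor$, consider the intervals
$$I_{x,j}=\{t\ge0:\ 2^{-j}<s(t|x)\le2^{1-j}\}.$$
A *probe* is a triple $(x,j,w)$, where $I_{x,j}$ has positive length and $w$ is a bounded Borel function that vanishes outside the interior of $I_{x,j}$ and satisfies $\int w^2\le1$. We identify the probe with the functional
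$$\phi(h)=(n2^{-j})^{1/2}\int w(t)h(t|x)\,dt .$$

To *run* the probe, place units at $x$ until one of them has $T\ge\sup I_{x,j}$, and return
$$
V=\sum_i\delta_i\,w(T_i)\,1_{\{T_i>\max(0,T_1,\dots,T_{i-1})\}}. \tag{3.1}
$$
Only the uncensored records of the run contribute. Lemma A.1 shows that $V$ is exactly unbiased for $\int w\lambda$, whatever the censoring.

Next put
$$\omega_s(L)=\sup\{Lh:\ h\in\mathcal K,\ |\phi(h)|\le1\text{ for every probe }\phi\}.$$
By Lemma A.2, there are finitely many probes $\phi_k=(x_k,j_k,w_k)$, nonzero numbers $b_k$ and a constant $b_0$ such that
$$
\Sigma:=\sum_{k\ge1}|b_k|\le2\omega_s(L),\qquad
\sup_{\lambda\in\mathcal M}\Big|L\lambda-b_0-\sum_{k\ge1}b_k\phi_k(\lambda)\Big|\le2\omega_s(L). \tag{3.2}
$$

The experiment consists of $\nu$ independent blocks, each allowed $m=\lfloor n/(4\nu)\rfloor$ units. In a block, draw independent Poisson variables $N_k$ with means
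$$\mu_k=\frac{m\,2^{-j_k}|b_k|}{8K\Sigma}.$$
Run the $k$-th probe $N_k$ times, with outputs $V_{kl}$, and compute
$$
U=b_0+\sum_{k\ge1}\frac{b_k(n2^{-j_k})^{1/2}}{\mu_k}\sum_{l\le N_k}V_{kl}. \tag{3.3}
$$
A block that would need more than $m$ units is stopped and returns $0$. The estimator $\hat L$ is a median of the $\nu$ block values, as in the usual median-of-means device. It uses at most $n/4$ units. We attach to it the radius
$$
\rho(L)=48\,\{KA(1+\log 2K^2)\,\nu\}^{1/2}\,\omega_s(L).
$$

### 3.2. Estimation of the conditional tail index and extreme quantiles

In the Pareto-type model, $\omega_s$ is a seminorm on the plane of linear forms in $(\alpha(x_0),a(x_0))$. Choose a basis $L^{(1)},L^{(2)}$ of this plane such that
$$
|u_i|\,\omega_s(L^{(i)})\le\omega_s(u_1L^{(1)}+u_2L^{(2)})\qquad(u\in\mathbb R^2,\ i=1,2). \tag{3.4}
$$
For a norm, this is an Auerbach basis. Otherwise, take $L^{(1)}$ in the kernel.

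Estimate both forms as in Section 3.1. Let $(\hat\alpha,\hat a)$ be a point of $[1/A,A]\times\mathbb R$ with $|L^{(i)}(\hat\alpha,\hat a)-\hat L^{(i)}|\le\rho(L^{(i)})$ for $i=1,2$, or $(1,0)$ if there is none. Our estimators are
$$
\hat\gamma_1(x_0)=1/\hat\alpha,\qquad \hat q(p,x_0)=\big(e^{\hat a}/p\big)^{1/\hat\alpha}. \tag{3.5}
$$
The second has Weissman's form [30].

## 4. Minimax results

We use the following conditions.

**C1** The guess $s$ is *$K$-accurate*: $s\le KS$ wherever $s>1/n$, and $S\le K\max(s,1/n)$ everywhere.

**C2** The hazard is interior to the Pareto-type model: for some $\theta\in(0,1)$,
$$1/A+\theta\le\lambda\le A-\theta,\qquad|\lambda-\alpha|\le(B-\theta)e^{-\beta t},\qquad(\alpha,a)+\theta(\Theta-\Theta)\subset\Theta .$$

We say that two hazards $\lambda_0,\lambda_1$ of the model *force the error $\Delta$* for a parameter $Q$ if every design and every estimator $\tilde Q$ satisfy
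$$\max_{i=0,1}\ \mathbb P_{\lambda_i}\big(|\tilde Q-Q(\lambda_i)|\ge\Delta\big)\ge1/4 .$$
The censoring law is the same under both hazards, and the design and the estimator may depend on it.

The first two theorems hold for every $n\ge4\nu$. Their constants depend only on those of $A,B,K,\theta$ that appear in the assumptions.

**THEOREM 4.1.** *Let $\mathcal M$ be a convex model, $L$ a target and $\lambda\in\mathcal M$. The censoring law is arbitrary.*

*(i) Under C1, $\mathbb P(|\hat L-L\lambda|>\rho(L))\le e^{-\nu/8}$, and $\rho(L)\lesssim\sqrt\nu\,\overline\omega_n$.*

*(ii) Suppose that $\lambda+\theta\mathcal K\subset\mathcal M$, or that $s$ is $K$-accurate for every member of $\mathcal M$. Then two hazards of $\mathcal M$ force an error $\gtrsim\underline\omega_n$ for $L$. In the first case, one of them is $\lambda$.*

*(iii) $\underline\omega_n\le\overline\omega_n\lesssim\sqrt{\log n}\ \underline\omega_n$.*

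For a given censoring law, C1 consists of linear inequalities on $\Lambda$. The hazards of $\mathcal M$ that satisfy it therefore form a convex model, to which the second case of (ii) applies.

In the Pareto-type model the logarithmic gap disappears. This is our main result.

**THEOREM 4.2.** *Consider the Pareto-type model, with any closed convex $\Theta$ and any censoring law. Write $q=q(p,x_0)$.*

*(i) Under C1, each target satisfies $|\hat L-L(\alpha,a)|\lesssim\sqrt\nu\,\Omega_n(L)$ with probability at least $1-e^{-\nu/8}$. With probability at least $1-2e^{-\nu/8}$, the estimators (3.5) satisfy, simultaneously for all $p\in(0,1)$,*
$$
|\hat\gamma_1(x_0)-\gamma_1(x_0)|\lesssim\sqrt\nu\,\Omega_n(L_\infty),\qquad
\Big|\log\frac{\hat q(p,x_0)}{q}\Big|\lesssim\sqrt\nu\,\Omega_n(L_{\log q})+q^{-\beta(x_0)} .
$$

*(ii) Under C2, these orders cannot be improved at $\lambda$. For each target, $\lambda$ and another hazard of the model force an error $\gtrsim\Omega_n(L)$. The same holds for $\gamma_1(x_0)$ with the error $\Omega_n(L_\infty)$. If $p\le e^{-A}/n$, it holds for $\log q$ with the error $\Omega_n(L_{\log q})+q^{-\beta(x_0)}$.*

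If $\lambda$ satisfies C1, the second hazard also satisfies it, with a larger constant (Lemma A.3). The upper and lower bounds thus concern the same family of laws.

Suppose that $\alpha\in\mathcal F$ and that the scale is unrestricted, so that $\Theta=\mathcal F\times\mathbb R^{\mathcal X}$. Then (2.5) reduces to
$$
\Omega_n(L_\infty)=e_n(x_0),\qquad\Omega_n(L_t)=|t-t_n(x_0)|\,e_n(x_0)+\varepsilon_n(x_0),
$$
with $e_n$ as in (1.1). If instead $\Theta=\mathcal F\times\mathcal F$ and $t\ge(\log n)/A$, then
$$t\,e_n(x_0)/\log n\lesssim\Omega_n(L_t)\lesssim t\,e_n(x_0).$$
For the upper bound, note that the constraints give $|g|\lesssim\varepsilon_n\log n$. For the lower bound, take $g=0$.

The guess can be learned under the following condition.

**C3** There is a known partition $\mathcal X=\mathcal X_0\cup\mathcal X_1$, with $\mathcal X_1$ compact, such that
$$s_0(t|x)=e^{-\kappa(x)t}\ \text{ on }\mathcal X_1,\qquad s_0(t|x)=1_{\{t\le\tau_0(x)\}}\ \text{ on }\mathcal X_0$$
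is $K_0$-accurate. The constant $K_0$ and the function $\tau_0\le K_0$ are known. The function $\kappa:\mathcal X_1\to[1/K_0,K_0]$ is unknown, and $|\kappa(x)-\kappa(x')|\le K_0|x-x'|^\sigma$ for some $\sigma>0$.

On $\mathcal X_1$ this covers the setting of [20], with $\kappa=1/\gamma_1+1/\gamma_2$, provided that $\kappa$ is Hölder and the slowly varying factors are uniformly bounded above and below. Here $\gamma_2$ is the tail index of $C$. The set $\mathcal X_0$, which may be empty, contains sites where the test is stopped at a fixed time.

**THEOREM 4.3.** *Assume C3, and let $n\ge n_0(K_0,\sigma,\mathcal X_1)$. A pilot experiment with $O(n^{3/4})$ units returns a guess that satisfies C1 with probability at least $1-\exp(-cn^{1/4})$, where $c>0$ and $K$ depends only on $K_0$. With this additional failure probability, Theorems 4.1(i) and 4.2(i) therefore hold for a two-stage design with at most $n$ units. In the Pareto-type model, moreover, $\varepsilon_n(x)\asymp n^{-r(x)}$ uniformly in $x$, where*
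$$
r=\frac{\beta}{2\beta+\kappa}\ \text{ on }\mathcal X_1,\qquad r=0\ \text{ on }\mathcal X_0 . \tag{4.1}
$$

We finally examine what remains when the covariate is not controlled.

**C4** The sites are independent and identically distributed, and their law dominates a positive multiple of Lebesgue measure on $\mathcal X_1$, which is a cube. The function $\beta$ is continuous, $\Theta=\mathcal F\times\mathbb R^{\mathcal X}$, and $\mathcal F$ is bounded in $C^k(\mathcal X_1)$ for every $k$.

**THEOREM 4.4.** *(i) In the Pareto-type model, assume C4, and C3 for all large $n$. There is an estimator $\check\alpha$, which does not use the censoring law, such that for every $\eta>0$,*
$$\mathbb P\big(|\check\alpha(x)-\alpha(x)|\le n^\eta e_n(x)\text{ for all }x\in\mathcal X\big)\to1 .$$

*(ii) Let $\mathcal X=\mathcal X_1=[0,1]^d$, $A=2$, $B=4$ and $\alpha\equiv\beta\equiv1$. Let $a$ be an unknown constant, and let the censoring law be unknown subject to C3 with $\kappa\equiv K_0=2$. Suppose that the sites are nonrandom and distinct, or are drawn independently from a density. For every $n$, every $p<e^{-3}$ and every estimator $\tilde q$, some law of this family gives $\mathbb P(|\log(\tilde q/q)|\ge0.06)\ge1/3$.*

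In the family of part (ii), our two-stage design has error $O_{\mathbb P}(n^{-1/4})$ for $p\le1/n$, uniformly over the family. Repeating sites is therefore essential for quantiles. Part (ii) uses laws that oscillate in $x$, which the continuity assumption in [20, Theorem 4.3] excludes.

## 5. Three classes of curves

### 5.1. The setting

We fix a law in the Pareto-type model with $\Theta=\mathcal F\times\mathbb R^{\mathcal X}$ and $\beta$ continuous. We assume C2, and C3 for all large $n$. By Theorems 4.2 and 4.3, the optimal error for $\gamma_1(x_0)$ has order $e_n(x_0)$.

The natural comparison is with estimators that use only the units in a ball shrinking to $x_0$. In each class below, their minimax error is at least $n^{-r(x_0)-o(1)}$. To see this, set $C=1$ outside the ball, apply Theorem 4.2(ii), and take a constant $f$ in (1.1).

### 5.2. Results

**THEOREM 5.1.** *In the setting of Section 5.1, the following hold as $n\to\infty$ with $x_0$ fixed.*

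*(a) Let $\mathcal X=\mathcal X_1=[0,1]^d$, and let $\mathcal F$ be a closed ball in the space of polynomials of degree at most $l$. If $r(x^*)-r(x)\asymp|x-x^*|^\zeta$ for some $x^*\in\mathcal X$ and $\zeta>0$, then for $x_0\ne x^*$,*
$$e_n(x_0)\asymp n^{-r(x^*)}(\log n)^{l/\zeta}.$$

*(b) Let $\mathcal X=\mathcal X_1=[0,1]^d$, and let $\mathcal F$ consist of the sums $\sum_jf_j(x_j)$ with each $f_j$ in a closed Hölder ball of any given positive order. Let $\beta$ be constant and $\kappa(x)=\kappa_*+\sum_j\kappa_j(x_j)$, with $\min\kappa_j=0$. Then*
$$e_n(x_0)\asymp n^{-R},\qquad R=\frac{\beta}{2\beta+\kappa_*+\max_j\kappa_j(x_{0j})}.$$

*(c) Let $D\supset\mathcal X$ be a bounded convex open subset of $\mathbb C^d$, invariant under conjugation. Let $\mathcal F$ consist of the functions that are holomorphic on $D$, real on $D\cap\mathbb R^d$, and bounded by a given positive constant. Then $n^{-R(x_0)-o(1)}\le e_n(x_0)\lesssim n^{-R(x_0)}$, where*
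$$
R(x)=\inf\{v(x):\ -v\text{ is plurisubharmonic on }D,\ v\ge0\text{ on }D,\ v\ge r\text{ on }\mathcal X_1\}. \tag{5.1}
$$

In (a), every site inherits the exponent of the most informative one. In (b), the sum over coordinates in the local exponent (4.1) is replaced by a maximum. In (c) with $d=1$, $R$ is the lower envelope of the nonnegative superharmonic functions lying above the obstacle $r$.

For a concrete case of (c), suppose that $\beta=1$ and $\kappa\le2$ on $[-1,1]\subset\mathcal X_1$. Let $D$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $16$. The minimum principle gives
$$R(x)\ge\frac14\Big(1-\frac{\log(|x|+\sqrt{x^2-1})}{\log16}\Big),\qquad|x|>1 .$$
This is the type of exponent found in [8] for deterministic extrapolation with a constant noise level. At $x_0=5/4$ it yields $R\ge3/16$. The local exponent there is $1/12$ if $\beta(x_0)=1$ and $\kappa(x_0)=10$, and $0$ if $x_0\in\mathcal X_0$.

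By Theorem 4.4(i), the exponents in (a), and in (c) when $\mathcal X_1$ is a cube, are also attained with random covariates as in C4.

## 6. Discussion and perspectives

In Pareto-type models, the joint choice of sites, thresholds and estimator reduces to the deterministic problem (2.5). The procedure treats the model, including $\beta$, as known. Since Theorem 4.1(i) gives a confidence interval, this can be relaxed by Lepski's method [17]. Given models $\mathcal M_1\supset\dots\supset\mathcal M_N$, spend $n/N$ units on each, with $\nu\asymp\log N$. Choose a point common to the first $i$ intervals, with $i$ as large as possible. When the intervals of all the correct models cover the target, this point lies in each of them. Since $\overline\omega_{n/N}\le\sqrt N\,\overline\omega_n$, not knowing the smallest correct model costs at most a factor of order $\sqrt{N\log N}$.

Some questions remain open. Our constants are not sharp, and we have not studied the computation of (3.2) or the behaviour in small samples. Outside the Pareto-type model, a factor $\sqrt{\log n}$ may separate the bounds. Convexity is imposed on $1/\gamma_1$, so the log-linear model of [28] is not covered. Finally, the design is built for a given target or site, and the best design for the whole curve is a different problem.

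## Appendix: proofs of theorems

We omit $x$ when it is fixed. We use a standard counting process identity [1]: for a bounded Borel function $\psi$ with bounded support,
$$
\delta\psi(T)-\int_0^T\psi\lambda\quad\text{has mean }0\text{ and variance }\ \mathbb E\int_0^T\psi^2\lambda=\int\psi^2\lambda S. \tag{A.1}
$$

The first lemma is a censored form of the classical Poisson property of record values [24]. Inverse sampling of records is used for estimation in [13].

**LEMMA A.1.** *Under C1, a run of the probe $(x,j,w)$ uses at most $K2^j$ units on average. Its output satisfies $\mathbb EV=\int w\lambda$ and $\mathbb EV^2\le v_0:=A(1+\log2K^2)$.*

*Proof.* Let $I=I_{x,j}$ and $\tau=\sup I$. By C1, $2^{-j}/K\le S\le K2^{1-j}$ on $I$. Left-continuity gives $S(\tau)\ge2^{-j}/K$, and the length of the run is geometric with mean $1/S(\tau)$.

Continue the run indefinitely, which does not change $V$. Put $M_i=\max(0,T_1,\dots,T_i)$ and
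$$\xi_i=\delta_iw(T_i)1_{\{T_i>M_{i-1}\}}-\int_{M_{i-1}}^{M_i}w\lambda .$$
Apply (A.1) conditionally on the past, with $\psi=w1_{(M_{i-1},\infty)}$. It shows that the $\xi_i$ are martingale differences and that $\mathbb E\xi_i^2=\mathbb E\int_{M_{i-1}}^{M_i}w^2\lambda$. The intervals $(M_{i-1},M_i]$ are disjoint and almost surely cover $(0,\tau]$. Hence $V-\int w\lambda=\sum\xi_i$ has mean $0$ and variance $\int w^2\lambda\le A$.

Finally, (2.1) gives $\int_I\lambda\le\log2K^2$, so $(\int w\lambda)^2\le A\log2K^2$ by Cauchy–Schwarz. ∎

The next lemma is the usual duality argument of optimal recovery [18].

**LEMMA A.2.** *A representation (3.2) exists.*

*Proof.* Write $\omega=\omega_s(L)$. Each probe is continuous on $\mathcal M$, since the hazards are bounded and $w$ is an $L^1$ limit of step functions. Under C1, (2.1) bounds the lengths of the $I_{x,j}$ by $A\log 2K^2$. We discard any guess for which these lengths are unbounded, as it cannot be accurate. A small multiple of any $h\in\mathcal K$ then satisfies all the probe constraints. So if $\omega=0$, $L$ is constant on $\mathcal M$ and no probe is needed.

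Let $\omega>0$. The sets
$$\{(\lambda,\lambda')\in\mathcal M^2:\ L(\lambda-\lambda')\ge2\omega,\ |\phi(\lambda-\lambda')|\le1\},$$
indexed by the probes, are compact and have empty intersection. Finitely many of them, indexed by $\phi_1,\dots,\phi_l$, already have empty intersection. Let $\|\cdot\|_{\mathcal K}$ be the gauge of $\mathcal K$ on its span $E$. By symmetry and homogeneity,
$$|Lh|\le2\omega\max\{\|h\|_{\mathcal K},|\phi_1(h)|,\dots,|\phi_l(h)|\}\qquad(h\in E).$$
By the Hahn–Banach theorem, the functional $(h,\phi_1(h),\dots,\phi_l(h))\mapsto Lh$ extends to $E\times\mathbb R^l$ with the same bound. Thus $L=L'+\sum b_k\phi_k$ on $E$, where $\sum|b_k|\le2\omega$ and $|L'|\le2\omega$ on $\mathcal K$. Take $b_0=(L-\sum b_k\phi_k)(\lambda_*)$ for any $\lambda_*\in\mathcal M$. ∎

**LEMMA A.3.** *Let $\lambda_0$ and $\lambda_1=\lambda_0+h$ belong to the model, with $\|h\|^2\le1/(2A)$ when the norm is computed from $S_0$. They force the error $|Q(\lambda_1)-Q(\lambda_0)|/2$ for any parameter $Q$. A guess that is $K$-accurate for $\lambda_0$ is $Ke^{\sqrt K}$-accurate for $\lambda_1$.*

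*Proof.* At any site, the Kullback–Leibler divergence for one unit is
$$\int\Big(\lambda_0\log\frac{\lambda_0}{\lambda_1}+h\Big)S_0\le\int\frac{h^2}{\lambda_1}S_0\le\frac1{2n}.$$
The rule that selects the sites is the same under both laws. By the chain rule, the divergence for the whole experiment is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$. Every test therefore errs with probability at least $1/4$ under one of the laws, which proves the first claim.

By Cauchy–Schwarz and (2.1),
$$\Big(\int_0^th\Big)^2\le\int_0^th^2S_0\int_0^t\frac1{S_0}\le\frac1{2nS_0(t)}.$$
Thus $|\log(S_1/S_0)|\le\sqrt K$ wherever $S_0\ge1/(Kn)$, and in particular wherever $s>1/n$. Any other $t$ exceeds $u=\sup\{t':S_0(t')\ge1/(Kn)\}$. There $S_1(t)\le S_1(u+)\le e^{\sqrt K}S_0(u+)\le e^{\sqrt K}/n$. The second claim follows. ∎

**Proof of Theorem 4.1.** (i) Consider first a block with no limit on its size. By Lemma A.1, its expected size is at most $\sum\mu_kK2^{j_k}\le m/8$. The limit $m$ therefore changes its value with probability at most $1/8$. The moment formulas for compound Poisson sums give $\mathbb EU=b_0+\sum b_k\phi_k(\lambda)$ and
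$$
\operatorname{Var}U\le v_0\sum_k\frac{b_k^2\,n2^{-j_k}}{\mu_k}=\frac{8Kv_0\Sigma^2n}{m}\le64Kv_0\nu\Sigma^2 .
$$
By Chebyshev's inequality and (3.2), each block is within
$$\{2+2(512Kv_0\nu)^{1/2}\}\,\omega_s(L)\le\rho(L)$$
of $L\lambda$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-\nu/8}$.

It remains to show that $\omega_s(L)\lesssim\overline\omega_n$. The probe constraints say that $n\int_{I_{x,j}}h^2\le2^j$ for all $x$ and $j$. For $t\in I_{x,j}$, C1 then gives
$$nS(t)\int_0^th^2\le K2^{1-j}\,2^{j+1}=4K.$$
Outside these intervals, $S\le2K/n$. Let $u$ be the right end of their union, or $0$ if it is empty. Since $|h|\le A$, every $t$ outside them satisfies
$$nS(t)\int_0^th^2\le\frac{2K}{n}2^{J+1}+nA^2\int_u^\infty S\le4K+2KA^3 .$$
Hence $\|h\|_*\lesssim1$. The claim follows because $\mathcal K$ is convex and contains $0$.

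(ii) Choose $h\in\mathcal K$ with $\|h\|\le1$ and $Lh\ge\underline\omega_n/2$. In the first case, apply Lemma A.3 to $\lambda$ and $\lambda+ch$ with $c=\min\{\theta,(2A)^{-1/2}\}$.

In the second case, write $h=\lambda'-\lambda_0$ with $\lambda',\lambda_0\in\mathcal M$. We have $S_0\le K^2S$ where $s>1/n$, and $S_0\le K/n$ elsewhere. The squared norm of $h$ computed from $S_0$ is thus at most $K^2+KA^3$. Apply Lemma A.3 to $\lambda_0$ and $\lambda_0+ch$ with a small constant $c$.

(iii) Monotonicity of $S$ gives $\|h\|_*\le\|h\|$, and hence the first inequality. Now let $\|h\|_*\le1$, and form the intervals $I_{x,j}$ with $s=S$. Then $n\int_{I_{x,j}}h^2\le2^j$, so each interval contributes at most $2$ to $n\int h^2S$. The rest of the half-line contributes at most $2A^3$. Thus $\|h\|^2\le2J+2A^3$, and scaling completes the proof. ∎

**Proof of Theorem 4.2.** (i) We show that $\overline\omega_n\lesssim\Omega_n(L)$. Let $h\in\mathcal K$ satisfy $\|h\|_*\le1$, and let $(f,g)\in\Theta-\Theta$ be the corresponding difference of parameters. At each site,
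$$|h-f|\le2Be^{-\beta t},\qquad g=\int_0^\infty(f-h).$$
For $t\le t_n$, (2.1) and (2.4) give
$$\int_0^th^2\le\frac1{nS(t)}\le\varepsilon_n^2e^{-(t_n-t)/A}.$$
Cut $[0,t_n]$ into intervals of length at most one, starting from the right. Cauchy–Schwarz on each of them yields
$$\int_0^{t_n}|h|\le\varepsilon_n\sum_{i\ge0}e^{-i/(2A)}\lesssim\varepsilon_n .$$
If $t_n\ge1$, then $|f|\le\int_{t_n-1}^{t_n}|h|+2Be^A\varepsilon_n\lesssim\varepsilon_n$. If $t_n<1$, then $|f|\le A\le Ae^A\varepsilon_n$. In both cases,
$$|t_nf-g|=\Big|\int_0^{t_n}h-\int_{t_n}^\infty(f-h)\Big|\lesssim\varepsilon_n .$$
A constant multiple of $(f,g)$ is therefore admissible in (2.5). Together with Theorem 4.1(i), this proves the bound for $\hat L$, and shows that $\rho(L)\lesssim\sqrt\nu\,\Omega_n(L)$.

With probability at least $1-2e^{-\nu/8}$, the true pair $(\alpha(x_0),a(x_0))$ satisfies both constraints of Section 3.2. On this event, (3.4) gives, for every $L=u_1L^{(1)}+u_2L^{(2)}$,
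$$|L(\hat\alpha-\alpha,\hat a-a)|\le2\sum_i|u_i|\rho(L^{(i)})\le4\rho(L)\lesssim\sqrt\nu\,\Omega_n(L).$$
For the tail index, use $|\hat\gamma_1-\gamma_1|\le A^2|\hat\alpha-\alpha|$. For the quantile, put $t=\log q$, so that $\Lambda(t|x_0)=\log(1/p)$. Then
$$\hat\alpha\log(\hat q/q)=\{\Lambda(t|x_0)-\alpha(x_0)t+a(x_0)\}-L_t(\hat\alpha-\alpha,\hat a-a),$$
and (2.3) bounds the first term by $ABq^{-\beta(x_0)}$.

(ii) Given a pair $(f,g)$ admissible in (2.5), define at each site
$$h=f\,1_{(t_n,\infty)}+(t_nf-g)\,1_{(t_n,t_n+1]} .$$
Then
$$|h|\le2\varepsilon_n\le2,\qquad |h-f|\le\varepsilon_n1_{\{t\le t_n+1\}}\le e^Ae^{-\beta t},\qquad\int_0^\infty(f-h)=g .$$
By C2, for a small constant $c$ the hazard $\lambda_1=\lambda+ch$ belongs to the model, with parameters $(\alpha,a)+c(f,g)$. By (2.1) and (2.4),
$$n\int h^2S\le4A\varepsilon_n^2\,nS(t_n+)\le4A .$$
Lemma A.3 thus applies for $c$ small enough. Choosing $L(f,g)\ge\Omega_n(L)/2$ proves the claim for $L$. The claim for $\gamma_1$ follows, since $\alpha\mapsto1/\alpha$ is bi-Lipschitz on $[1/A,A]$.

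Now let $p\le e^{-A}/n$ and $t=\log q$. At $x_0$ we have $e^{-\Lambda(t_n)}\ge S(t_n)\ge1/n$. Hence $\Lambda(t_n+1)\le\log(1/p)$, that is, $t\ge t_n+1$. It follows that $\int_0^th=L_t(f,g)$. Since $\Lambda_1$ is $A$-Lipschitz, the two log-quantiles differ by at least $c|\int_0^th|/A$. This forces an error $\gtrsim\Omega_n(L_t)$.

For the remaining term, take instead
$$h=q^{-\beta(x_0)}\big(1_{(t-1,t]}-1_{(t,t+1]}\big)$$
at $x_0$, and $h=0$ at the other sites. This perturbation leaves $(\alpha,a)$ unchanged, and $|h(u)|\le e^Ae^{-\beta u}$. It is bounded by $\varepsilon_n(x_0)$ and vanishes on $[0,t_n]$, so $\|h\|^2\le A$. Since $\int_0^th=q^{-\beta(x_0)}$, the same argument forces an error $\gtrsim q^{-\beta(x_0)}$. Keep the perturbation that gives the larger error. ∎

**Proof of Theorem 4.3.** Choose a net of $\mathcal X_1$ with mesh $n^{-1/(4d)}$ and $O(n^{1/4})$ points. Place $\lceil\sqrt n\,\rceil$ units at each point. At a given point, let $u$ be the $\lceil n^{1/4}\rceil$-th largest value of $T$, rounded up to a positive integer. Let $\hat\kappa$ be $(\log n)/(4u)$, truncated to $[1/K_0,K_0]$. Extend $\hat\kappa$ to $\mathcal X_1$ by the nearest net point. The resulting function has finitely many possible outcomes.

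Put $t_\pm=\{\frac14\log n\pm\log(4K_0)\}/\kappa$. By C3, $S(t_-)\ge4n^{-1/4}$ and $S(t_+)\le n^{-1/4}/4$ for large $n$. Chernoff's bound and a union bound give $u\in[t_-,t_++1]$ at all net points, with probability at least $1-\exp(-cn^{1/4})$. On this event, the Hölder condition yields $\sup|\hat\kappa-\kappa|\le K_1/\log n$ for large $n$, where $K_1$ depends only on $K_0$.

Take $s=\exp(-K_0K_1-\hat\kappa t)$ on $\mathcal X_1$ and $s=s_0$ on $\mathcal X_0$. On $\mathcal X_1$ we have $e^{-2K_0K_1}s_0\le s\le s_0$ for $t\le K_0\log n$, and both functions are below $1/n$ for larger $t$. Thus C1 holds with $K=K_0e^{2K_0K_1}$. Apply Theorems 4.1 and 4.2 conditionally on the pilot. The second stage uses at most $n/2$ units, and so does the pilot for large $n$.

Finally, C3 and the definition of $t_n$ give $t_n=(\log n)/(2\beta+\kappa)+O(1)$ on $\mathcal X_1$ and $t_n=O(1)$ on $\mathcal X_0$, uniformly. This proves (4.1). ∎

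**Proof of Theorem 4.4.** (i) We use pairwise comparisons in the spirit of [2], with a threshold that depends on the pair. Let $\mathcal F_n$ be a minimal $1/n$-net, for the supremum norm on $\mathcal X_1$, of the curves in $\mathcal F$ with values in $[1/A,A]$. Its elements are taken among those curves. A bounded subset of $C^k(\mathcal X_1)$ has $\epsilon$-entropy $O(\epsilon^{-d/k})$ [16]. Hence $z:=\log(n|\mathcal F_n|)=n^{o(1)}$.

For $\alpha',\alpha''\in\mathcal F_n$, put $f=\alpha''-\alpha'$, $u=\beta^{-1}\log_+(8B/|f|)$ and
$$w(t,x)=f(x)\,1_{\{x\in\mathcal X_1,\ |f(x)|\ge8/n,\ u(x)<t\le u(x)+1\}},$$
$$W(\alpha',\alpha'')=\sum_{i=1}^n\Big\{\delta_iw(T_i,X_i)-\frac{\alpha'(X_i)+\alpha''(X_i)}2\int_0^{T_i}w(t,X_i)\,dt\Big\},$$
where $X_1,\dots,X_n$ are the sites. The statistic $W$ is antisymmetric. Let $\check\alpha$ minimize $\max_{\alpha''}W(\alpha',\alpha'')$ over $\alpha'\in\mathcal F_n$.

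Fix $\alpha'\in\mathcal F_n$ within $1/n$ of $\alpha$ on $\mathcal X_1$, and let $\Psi(\alpha'')=\mathbb E\int w^2(t,X_1)S(t|X_1)\,dt$. Where $w\ne0$, we have $|\lambda-\alpha'|\le|f|/4$. Each summand of $W$ therefore has mean
$$\mathbb E\int w\,(\lambda-\alpha'-f/2)\,S\le-\Psi/4 .$$
Its second moment is at most $4A^2\Psi$, and its absolute value is at most $2A^2$. By Bernstein's inequality, with probability at least $1-1/n$,
$$W(\alpha',\alpha'')\le-n\Psi(\alpha'')/8+K_2z\quad\text{for all }\alpha''\in\mathcal F_n,$$
where $K_2$ depends on $A$. On this event, $W(\check\alpha,\alpha')\le\max_{\alpha''}W(\alpha',\alpha'')\le K_2z$. Antisymmetry then gives $n\Psi(\check\alpha)\le16K_2z$.

Let $f=\check\alpha-\alpha'$ and $E=\{x\in\mathcal X_1:|f(x)|\ge n^{\eta-r(x)}\}$. On $E$, for large $n$, we have $|f|\ge8/n$ and $u+1\le(r/\beta)\log n+O(1)$. By C3, $S(u+1)\gtrsim n^{2r-1}$ there. Hence $n\Psi(\check\alpha)\gtrsim n^{2\eta}|E|$, and the Lebesgue measure of $E$ is eventually at most $n^{-\eta}$.

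Each $x\in\mathcal X_1$ lies in a cube $Q\subset\mathcal X_1$ of volume $2n^{-\eta}$. For $k$ large enough, depending on $\eta$ and $d$, $f$ is within $1/n$ on $Q$ of a Taylor polynomial $P$ of degree $k$. The Remez inequality [5] states that $\sup_Q|P|\le c(k,d)\sup_{Q'}|P|$ whenever $Q'\subset Q$ has at least half the volume of $Q$. Take $Q'=Q\setminus E$. Uniform continuity of $r$ on $\mathcal X_1$ gives $|f(x)|\le n^{2\eta-r(x)}$ for large $n$.

Since $\varepsilon_n\asymp1$ on $\mathcal X_0$, we obtain $|\check\alpha-\alpha|\le n^{3\eta}\varepsilon_n$ on all of $\mathcal X$. Thus $\pm n^{-3\eta}(\check\alpha-\alpha)$ is admissible in (1.1). As $\eta$ is arbitrary, (i) follows.

(ii) The argument combines the construction of [27] with mixing over sites, as in [23]. Put
$$\chi=\tfrac12(1_{(0,1]}-1_{(1,2]}),\qquad\psi=\tfrac121_{(1,2]},\qquad H(t)=\int_0^t\psi .$$
A site of type $\pm$ has hazard $\lambda_\pm=1\pm\chi$, and $\log C$ has hazard $g_\pm=1\mp\chi\pm\psi\ge0$. Then $S_\pm=e^{-2t\mp H}$. Every assignment of types to sites gives a law of the family, with $a=0$ and $q=1/p$.

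An equal mixture of the two types gives the same law of $(T,\delta)$ as independent variables $\log Y$ and $\log C$ with hazards
$$\bar\lambda=\frac{\lambda_+S_++\lambda_-S_-}{S_++S_-}=1-\chi\tanh H,\qquad\bar g=\frac{g_+S_++g_-S_-}{S_++S_-}.$$
Using these hazards at every site gives another law of the family. It has $S=e^{-2t}\cosh H$, $a=-\log\cosh\frac12$ and $q=1/(p\cosh\frac12)$.

For distinct nonrandom sites, assign the types by independent fair signs. The resulting mixture of experiments coincides with the experiment under $(\bar\lambda,\bar g)$. For random sites, assign the signs to the cells of a finite partition so fine that two sites share a cell with probability at most $1/3$. The two experiments are then within total variation distance $1/3$. Their log-quantiles differ by $\log\cosh\frac12>0.12$, which proves (ii). ∎

**Proof of Theorem 5.1.** We use $\varepsilon_n\asymp n^{-r}$ throughout.

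(a) Let $\Delta=(\log n)^{-1/\zeta}$. An admissible $f$ is $O(n^{-r(x^*)})$ within distance $\Delta$ of $x^*$. Lagrange interpolation along the segment from $x^*$ to $x_0$ gives $|f(x_0)|\lesssim n^{-r(x^*)}\Delta^{-l}$.

Conversely, put $y=|x-x^*|/\Delta$. Then $\varepsilon_n(x)\gtrsim n^{-r(x^*)}\exp(c'y^\zeta)\gtrsim n^{-r(x^*)}y^l$ for some $c'>0$. The polynomial
$$f(x)=c\,n^{-r(x^*)}\big(\langle x-x^*,x_0-x^*\rangle/\Delta\big)^l$$
has coefficients tending to $0$. It is therefore admissible for small $c$ and large $n$.

(b) Let $x^*$ minimize $\kappa$, and let $x^{(j)}$ be $x^*$ with its $j$-th coordinate replaced by $x_{0j}$. An additive $f$ satisfies
$$f(x_0)=\sum_jf(x^{(j)})-(d-1)f(x^*),$$
and $r\ge R$ at all the points on the right. This gives the upper bound.

Conversely, let $j$ attain the maximum in $R$, and put $\Delta=(\log n)^{-1/\sigma}$. Take $f(x)=c\,n^{-R}\chi((x_j-x_{0j})/\Delta)$, where $\chi$ is a smooth function supported in $[-1,1]$ with $\chi(0)=1$. On the support of $f$, $r\le R+O(1/\log n)$. The Hölder norm of $f$ tends to $0$. Hence $f$ is admissible for small $c$ and large $n$.

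(c) If $f\not\equiv0$ is admissible, then $v=-\log(|f|/K_3)/\log n$ competes in (5.1), for a large enough constant $K_3$. Thus $|f(x_0)|\le K_3n^{-R(x_0)}$.

For the converse we follow Demailly's approximation argument [7]. It rests on the following case of the Ohsawa–Takegoshi theorem [22]. If $\varphi$ is plurisubharmonic on a ball $\mathcal B\subset\mathbb C^d$ and $\varphi(z_0)>-\infty$, there is a holomorphic function $G$ on $\mathcal B$ with
$$G(z_0)=e^{\varphi(z_0)},\qquad\int_{\mathcal B}|G|^2e^{-2\varphi}\le c(\mathcal B).$$

Fix $\eta>0$ and a competitor $v$ in (5.1) with $v(x_0)\le R(x_0)+\eta$. Write $D=\{\psi<0\}$, where $\psi$ is convex on $\mathbb C^d$ and scaled so that $\psi\le-1$ on $\mathcal X_1$. Define $u=\max(-v-\eta,\psi)$ on $D$ and $u=\psi$ elsewhere. Since $u=\psi$ on the open set $\{\psi>-\eta\}$, $u$ is plurisubharmonic on $\mathbb C^d$. It satisfies
$$u\le0\text{ on }\bar D,\qquad u\le-r\text{ on }\mathcal X_1,\qquad u(x_0)\ge-R(x_0)-2\eta .$$
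The function $u$ is upper semicontinuous, and $r$ is continuous on the compact set $\mathcal X_1$. Hence there is $\varrho>0$ such that $u\le\eta$ within distance $\varrho$ of $\bar D$, and $u\le\eta-r(x)$ within distance $\varrho$ of each $x\in\mathcal X_1$.

Apply the theorem with $\varphi=u\log n$ and $z_0=x_0$, on a ball containing the $\varrho$-neighbourhood of $\bar D$. The mean value inequality on balls of radius $\varrho$ gives $|G|\lesssim n^\eta$ on $D$ and $|G|\lesssim n^{\eta-r}$ on $\mathcal X_1$, with constants independent of $n$. For a small $c>0$, the function
$$f(z)=c\,n^{-\eta}\big\{G(z)+\overline{G(\bar z)}\big\}$$
therefore lies in $\mathcal F-\mathcal F$ and satisfies $|f|\le\varepsilon_n$ on $\mathcal X$. Moreover $f(x_0)\ge2c\,n^{-R(x_0)-3\eta}$. As $\eta$ is arbitrary, the proof is complete. ∎
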